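# ON PSEUDO-GAMES PLAYED BY A TEAM WHOSE MEMBERS ARE UNAWARE OF ONE ANOTHER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Baños [3] showed that a player who knows nothing about a repeated two-person zero-sum game except his own pure strategies can hold his average loss to the value, and he asked how fast this can be done. For bounded losses the excess after $N$ subgames is now known to be of order $N^{1/2}$ [2].

These results assume that the player has no partner. Here several players have a common interest against an informed opponent. None of them knows the game, how many partners he has, or what they do, and each sees only his own noisy loss. We show that if they all follow one rule, they secure the value that they could have secured with complete information. We also find the best possible exponent of the excess loss. It is determined by a fractional vertex cover of the graph that records whose choices interact.

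The regret-minimizing rules that have superseded Baños's rule cannot solve this problem at all (Section 2). We return instead to his idea of keeping a mixed strategy until it is seen to fail.

The team has $k\ge1$ members. Member $i$ has a set $A_i$ of $m_i\ge 2$ pure strategies, and we put $d_i=m_i-1$ and $A=A_1\times\cdots\times A_k$. The opponent's pure strategies form a measurable space $B$. For each $(a,b)\in A\times B$ there is a distribution on $\mathbb R^k$, measurable in $b$, whose $i$th coordinate is the loss of member $i$. We assume only:

(i) All $k$ coordinates have the same mean $R(a,b)$.

(ii) Their second moments are bounded by a constant $M$.

A function $\ell$ on $A$ is extended multilinearly to profiles $x=(x_1,\dots,x_k)$ of mixed strategies. The *value* is the team value of [22]:

$$v=\min_x\ \sup_{b\in B}R(x,b).\tag{1.1}$$

The game is repeated, and each repetition is called a *subgame*. A *rule* for a member chooses his pure strategy from his own earlier pure strategies and losses, with the help of a private random device. The members' devices are independent. A rule $Q$ for the opponent may use the game, the members' rules, and everything that has happened before the current subgame. Since the members act independently given the past, even a fully informed team cannot guarantee less than $v$. We write $S_N$ for the total loss of any one fixed member in the first $N$ subgames.

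Let $\Gamma$ be a graph on $\{1,\dots,k\}$. Let $\mathcal V_\Gamma$ be the linear span of the functions on $A$ that depend only on the choices of some clique of $\Gamma$. The game *has interaction graph* $\Gamma$ if $R(\cdot,b)\in\mathcal V_\Gamma$ for all $b$. Every game has the complete graph as an interaction graph. Define

$$\rho=\min\Big\{\sum_i d_iu_i:\ u_i\ge0,\ \ u_i+u_j\ge1\text{ for every edge }ij\Big\},\tag{1.2}$$

$$\gamma=\frac{\rho+1}{\rho+2},\qquad \psi(\alpha)=\max\Big[\alpha,\ 1-\frac{\alpha}{\rho+1}\Big].\tag{1.3}$$

**Theorem 1.** *For each $\alpha\in[\frac12,1)$ there is a rule $P(\alpha)$, depending only on $\alpha$ and on its user's number of pure strategies, with the following property. Suppose the game satisfies* (i) *and* (ii) *and has interaction graph $\Gamma$, and every member uses $P(\alpha)$ from the first subgame on. Then for every $Q$, with probability one,*

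$$S_N\le Nv+CN^{\psi(\alpha)}(\log N)^{k+6}\quad\text{for all large }N.\tag{1.4}$$

*The same bound holds for $ES_N$ for all $N\ge2$. The constant $C$ depends only on $\alpha,M,m_1,\dots,m_k$.*

Since $\psi(\alpha)<1$, each of these rules secures the value for every team. The rule $P(\frac12)$ does so while keeping the optimal exponent $\frac12$ for a player who turns out to be alone. The choice $\alpha=\gamma$ gives the exponent $\gamma$, and no rules do better, even if they are designed together for a known team.

**Theorem 2.** *Fix $m_1,\dots,m_k$ and a graph $\Gamma$ with at least one edge, and let the members use arbitrary rules.*

(a) *For every $N\ge N_0(m_1,\dots,m_k)$ there are a game and a rule $Q$ such that $ES_N\ge\frac12N^{\gamma}(\log N)^{-k}$.*

(b) *For every $\gamma'<\gamma$ and $\eta>0$ there are a game and a rule $Q$ such that*

$$\Pr(S_N\ge N^{\gamma'}\text{ for all large }N)\ge1-\eta .$$

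*In both cases the game is finite, has interaction graph $\Gamma$ and value $0$, and gives all members the same loss $\pm1$. The rule $Q$ uses only the past pure strategies and losses.*

Finally we ask what the members would gain by watching one another. Call a rule *open* if it may also use the earlier pure strategies and losses of the other members.

**Theorem 3.** *Let $k\ge2$ and $m_1=\cdots=m_k=2$. There are open rules, depending only on $k$, for which the conclusions of Theorem 1 hold in all games satisfying* (i) *and* (ii)*, with $\psi(\alpha)$ replaced by $(k+1)/(k+3)$. Conversely, for any open rules and any $N$, there are a finite game with losses $\pm1$ and value $0$, and a rule $Q$, such that $ES_N\ge c_kN^{(k+1)/(k+3)}$, where $c_k>0$.*

For these teams and the complete graph, $\gamma=(k+2)/(k+4)$. So $k\ge2$ two-strategy members who cannot see one another have exactly the exponent of $k+1$ who can.

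## 2. Examples

Two members show pennies $s_1,s_2\in\{-1,1\}$. The opponent names one of the six functions $\pm s_1,\pm s_2,\pm s_1s_2$, and each member loses that amount. Fair tosses guarantee the value $0$.

A member is *Hannan consistent* [12] if, whatever the others do, his average loss is almost surely asymptotically no greater than any fixed pure strategy would have given against their realized choices.

**Proposition 2.1.** *If both members are Hannan consistent, the opponent can force $S_N/N\to\frac18$ almost surely.*

*Proof.* Let $\bar s_i$ be the conditional mean of $s_i$ given the past. The opponent uses a mixture whose mean loss function is

$$\tfrac14\big[(\bar s_2-\tfrac14)s_1+(\bar s_1-\tfrac14)s_2-s_1s_2\big].\tag{2.1}$$

Such a mixture exists because the absolute values of the three coefficients sum to at most $\frac78$. After averaging over the partner's penny, the coefficient of $s_i$ is $-\frac1{16}$. Member $i$'s regret for not showing $+1$ therefore has conditional mean $(1-\bar s_i)/16$.

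By Hannan consistency and the martingale strong law, the averages of $1-\bar s_i$ tend to $0$. The conditional mean loss is $\frac14\bar s_1\bar s_2-\frac1{16}(\bar s_1+\bar s_2)$, whose averages then tend to $\frac18$. A second use of the strong law completes the proof. ∎

We next give some values of $\rho$. For the complete graph, with $d=\sum d_i$,

$$\rho=\min[d/2,\ d-\max_i d_i].\tag{2.2}$$

To see this, suppose the smallest $u_i$ equals $u\le\frac12$. The others may then be taken equal to $1-u$, so the objective is linear in $u$. If the smallest exceeds $\frac12$, the objective exceeds $d/2$.

For members with two strategies each, a star has $\gamma=\frac23$ however many leaves it has. A perfect matching has the same exponent as the complete graph.

## 3. The class of rules $P(\alpha)$

We describe the rule of one member, who has $m$ pure strategies. Let $[X]_u$ denote the point of $[-u,u]$ nearest to $X$.

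Play is divided into stages $L=1,2,\dots$, and nothing is carried from one stage to the next. In stages with $L<2m$ the member plays arbitrarily. Stage $L$ has $T=2^L$ subgames. We number them $t=t_0+1,\dots,t_0+T$, and put

$$\Lambda=T^\alpha,\qquad t_0=\lceil L\Lambda\rceil,\qquad \epsilon_t=\Lambda/t,\qquad \beta_t=L\epsilon_t^2 .\tag{3.1}$$

Thus $\epsilon_t\le1/L$ and $m\beta_t\le\frac12$. An *interval* is a set of consecutive subgames of the stage. The *dyadic* intervals are the stage itself, its halves, its quarters, and so on.

*The setting.* Let $\Sigma(\delta)$ be the set of mixed strategies whose probabilities are multiples of $\delta/m^2$. To *draw a setting* $(\delta,q)$, the member chooses $\delta$ uniformly from $\{1,2^{-1},\dots,2^{-L}\}$ and then $q$ uniformly from $\Sigma(\delta)$. He draws a setting when the stage begins.

*Play.* He also keeps a mixed strategy $y_t$, initially uniform. With probability $1-\delta$ he plays according to $q$ and puts $y_{t+1}=y_t$. With probability $\delta$ he plays according to $y_t$. In that case, if he selects $a'$ and loses $X_t$, he puts

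$$V=[\epsilon_tX_t]_{y_t(a')/2},\qquad y_{t+1}(a)=(1-m\beta_t)\big(y_t(a)-V(1_{\{a=a'\}}-y_t(a))\big)+\beta_t .\tag{3.2}$$

Each $y_t$ is a probability vector with entries at least $\beta_t$.

*The aspiration.* In every subgame he records $Y_t=[X_t]_{1/\epsilon_t}$. His aspiration is his average loss, reduced by an allowance:

$$\theta_t=\frac1{t-1}\sum_{t_0<s<t}(Y_s-L^4\epsilon_s).\tag{3.3}$$

*Redrawing.* The *score* of an interval $J$ is

$$D(J)=\frac{1}{L^2w(J)}\sum_{t\in J}\epsilon_t(Y_t-\theta_t),\qquad w(J)=1+\sum_{t\in J}\epsilon_t^2 .\tag{3.4}$$

Let $D_t$ be the largest score of a dyadic interval ending at $t$. After subgame $t$ he tosses a coin that shows heads with probability

$$h_t=L^{-1}\min[1,\ e^{D_t-4L}],\tag{3.5}$$

and on heads he draws a new setting. This completes the description of $P(\alpha)$.

## 4. The method of proof

Fix a minimizer $x^*$ in (1.1) and a minimizer $(u_i)$ in (1.2); necessarily $u_i\le1$. For a given stage put

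$$\xi=\Lambda^{-1/(\rho+1)},\qquad v'=v+4\cdot3^kM^{1/2}\xi .\tag{4.1}$$

Let $\delta_i^*$ be the least power of $\frac12$ that is at least $\xi^{u_i}$. Then $\delta_i^*\ge2^{-L}$, and $\delta_i^*\delta_j^*\le4\xi$ for every edge $ij$. Below, $c$ and $C$ denote positive constants depending only on $\alpha,M,m_1,\dots,m_k$.

**Lemma 4.1.** *There are $q_i^*\in\Sigma(\delta_i^*)$ and a mixed strategy $y_i^*$ such that $x_i^*=(1-\delta_i^*)q_i^*+\delta_i^*y_i^*$.*

*Proof.* Round every coordinate of $x_i^*$, except a largest one, down to a multiple of $\delta_i^*/m_i^2$. Give the remaining mass to that largest coordinate. It was at least $1/m_i$ and grows by at most $\delta_i^*/m_i$. So the resulting $q_i^*$ satisfies $(1-\delta_i^*)q_i^*\le x_i^*$ coordinatewise. ∎

Call $(\delta_i^*,q_i^*)$ the *right* setting of member $i$. His set $\Sigma(\delta)$ has at most $C\delta^{-d_i}$ elements. Hence the probability $p$ that $k$ fresh draws, one by each member, are all right satisfies

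$$p\ge cL^{-k}\xi^{\rho}.\tag{4.2}$$

**Lemma 4.2.** *Let $x_i=(1-\delta_i^*)q_i^*+\delta_i^*y_i$, where the $y_i$ are arbitrary mixed strategies, and let $\ell=R(\cdot,b)$. Then*

$$\ell(x)\le v'+\sum_i\delta_i^*\big[\ell(y_i,x_{-i})-\ell(y_i^*,x_{-i})\big].$$

*Proof.* Expand $\ell(x^*)\le v$ multilinearly in the increments $x_i^*-x_i=\delta_i^*(y_i^*-y_i)$. Each increment has total mass zero, so the term belonging to a set $U$ of members vanishes unless $U$ is a clique. If $U$ is a clique with at least two members, the term is at most $2^{|U|}M^{1/2}\cdot4\xi$ in absolute value. Summing over $U$ gives the lemma. ∎

The argument now runs as follows. When all settings are right the game is nearly additive, and the separate adjustments (3.2) hold the loss near $v$. If the aspirations exceed $v'$, the members then stop redrawing.

The opponent might try to dislodge a member whose setting is right while leaving the others in place. This is prevented by (3.5). The members' scores differ by a bounded amount, so their probabilities of redrawing differ by a bounded factor. The right settings are therefore found after about $1/p$ redraws. Each redraw accompanies a rise of about $1/\Lambda$ in the aspiration, so the aspiration cannot exceed $v'$ by much more than $\xi^{-\rho}/\Lambda=\xi$. By (3.3), this bounds the loss.

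For Theorem 2 the opponent hides an optimal profile and arranges that no member's choice has any effect on his own mean loss. What each member sees is then independent of the hidden profile. What they see jointly is not, and a hypercontractive inequality is needed to show that this dependence is of little use to them.

## 5. The proof of Theorem 1

Fix a stage, with $L$ larger than a suitable constant $C$. In particular $L\ge10M$ and $t_0\le T$.

Let $\mathcal F_t$ be generated by everything that precedes subgame $t$, together with the opponent's choice $b_t$. Given $\mathcal F_t$, the members act independently, with mixed strategies $x_{i,t}=(1-\delta_{i,t})q_{i,t}+\delta_{i,t}y_{i,t}$. Put

$$\ell_t=R(\cdot,b_t),\qquad \mu_t=\ell_t(x_t),\qquad r_{i,t}(a)=\ell_t(y_{i,t},x_{-i,t})-\ell_t(a,x_{-i,t}).$$

Define $\bar\theta_t,\bar D(J),\bar D_t,\bar h_t$ by (3.3)–(3.5) with $\mu_t$ in place of $Y_t$. Call an interval *modest* if $\bar\theta_t\ge v'$ throughout it. In this section and in Section 7, "with high probability" means with probability at least $1-CT^{-2}$.

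**Lemma 5.1.** *With high probability, for all members $i$ and intervals $J$,*

$$|D_i(J)-\bar D(J)|\le1.\tag{5.1}$$

*Proof.* We have

$$|X-[X]_u|\le X^2/(4u).\tag{5.2}$$

Let $0\le\lambda_t\le\epsilon_t$ be constants. By (5.2), and because $e^u\le1+u+u^2$ for $|u|\le1$,

$$E(e^{\pm\lambda_tY_{i,t}}\mid\mathcal F_t)\le\exp(\pm\lambda_t\mu_t+2M\lambda_t\epsilon_t).$$

By Markov's inequality, except with probability $2e^{-4L}$,

$$\Big|\sum_{t\in J}\lambda_t(Y_{i,t}-\mu_t)\Big|\le4L+2M\sum_{t\in J}\lambda_t\epsilon_t .\tag{5.3}$$

We use (5.3) in two ways, at most $2kT^2$ times in all. First, with $\lambda_t=\epsilon_t$, its right side is at most $CLw(J)$. Second, take the subgames before $t$ and give each the weight $\epsilon_t$. Since $t\le2T\le2\Lambda^2$, we obtain

$$(t-1)|\theta_{i,t}-\bar\theta_t|\le4Lt/\Lambda+2M\sum_s\epsilon_s\le CL\Lambda .$$

Thus $|\theta_{i,t}-\bar\theta_t|\le CL\epsilon_t$. Together these bounds give $|D_i(J)-\bar D(J)|\le C/L\le1$. ∎

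**Lemma 5.2.** *With high probability, for all $i$, all $a\in A_i$ and all intervals $J$,*

$$\sum_{t\in J}\epsilon_t\delta_{i,t}r_{i,t}(a)\le6m_iLw(J).\tag{5.4}$$

*Proof.* Drop the subscripts $i$ and $t$. Condition on $\mathcal F_t$ and on the member's playing according to $y$. In the notation of (3.2) put

$$U=V\Big(\frac{1_{\{a=a'\}}}{y(a)}-1\Big),\qquad \sigma=\frac{\beta}{y(a)} .$$

Then $|U|\le\frac12$ and $0<\sigma\le1$, so

$$(1-m\beta)\frac{y_t(a)}{y_{t+1}(a)}\le\frac1{1-U+\sigma}\le1+U+2U^2-\frac\sigma4 .\tag{5.5}$$

By (5.2), the mean of $V$ given $a'$ differs from $\epsilon\,\ell(a',x_{-i})$ by at most $\epsilon^2M/(2y(a'))$. Its second moment given $a'$ is at most $\epsilon^2M$. Hence

$$EU\le-\epsilon r(a)+\frac{\epsilon^2M}{2y(a)}+\frac{m\epsilon^2M}2,\qquad EU^2\le\frac{\epsilon^2M}{y(a)} .$$

Since $\beta\ge10M\epsilon^2$, the term $-\sigma/4$ in (5.5) absorbs the terms containing $1/y(a)$. Using $|\epsilon r(a)|\le1$ and $m\beta\le\frac12$, we find that the mean of $y_t(a)/y_{t+1}(a)$ is at most

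$$\frac{1-\epsilon r(a)+m\beta}{1-m\beta}\le1-\epsilon r(a)+6m\beta .$$

The ratio equals $1$ when the member plays according to $q$. Therefore

$$E\big(y_t(a)/y_{t+1}(a)\mid\mathcal F_t\big)\le\exp(-\epsilon_t\delta_tr_t(a)+6m\beta_t).$$

The product of the ratios over $J$ telescopes, and it is at least $\min_t\beta_t\ge1/T$. So by Markov's inequality the left side of (5.4) is at most $5L+6m\sum_J\beta_t$, except with probability $e^{-4L}$. A union bound completes the proof. ∎

Combining (5.4) with Lemma 4.2, we see that whenever (5.4) holds for $J$,

$$J\text{ modest, and all settings right throughout }J\ \Longrightarrow\ \bar D(J)\le C/L\le1.\tag{5.6}$$

**Lemma 5.3.** *With high probability, $\sum_{t\in I}\bar h_t\le CL/p$ for every modest interval $I$.*

*Proof.* Fix a subgame $s$. Let $\tau$ be the first $t\ge s$ such that the stage is over, or $\bar\theta_t<v'$, or one of (5.1) and (5.4) fails for an interval ending at $t$. Whether $\tau=t$ is determined before the coins (3.5) of subgame $t$ are tossed. For $s\le t<\tau$, (5.1) gives

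$$e^{-1}\bar h_t\le h_{i,t}\le e\bar h_t\qquad(i=1,\dots,k).\tag{5.7}$$

From time $\tau$ on, replace the play by an endless fictitious sequence of tosses and draws with $h_{i,t}=\bar h_t=1/L$. Then (5.7) holds for all $t\ge s$.

Starting at $s$, divide time into *segments*, ending each one as soon as its sum of $\bar h_t$ reaches $1$. That sum is then at most $2$. Group the segments into *trials* of $k+2$ segments each. Call a trial a *success* if, for each $i\le k$, member $i$ redraws exactly once in its $i$th segment and obtains his right setting, and no other redraw occurs in the trial.

*Given the past, a trial succeeds with probability at least $cp$.* Consider the modified process in which every coin of the trial is forced to show tails, except for member $i$'s coins in segment $i$ up to and including his first head. All other conditional laws are left unchanged.

In segment $i$, the indicator that member $i$ has had no head, divided by the running product of the $1-h_{i,t}$, is a martingale. By (5.7), he therefore obtains a head with conditional probability at least $1-e^{-1/e}$. So the modified process succeeds with probability at least $(1-e^{-1/e})^kp$.

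On a successful path, the likelihood ratio of the true process to the modified one is the product of the $1-h_{i,t}$ over the forced coins. By (5.7) and the inequality $1-h\ge e^{-2h}$, this is at least $e^{-4ek(k+2)}$. The claim follows.

*A successful trial cannot end before $\tau$.* Suppose it does, and let $t^*$ be the end of its $k$th segment. All settings are right in the rest of the trial. A dyadic interval that ends in the rest of the trial either contains $t^*$ or, by (5.6), has $\bar D\le1$. Only $L+1$ dyadic intervals contain $t^*$. So the sum of $\bar h_t$ over the last two segments is at most $(L+1)/L+Te^{1-4L}<2$, a contradiction.

Hence the first $n$ trials all end before $\tau$ with probability at most $(1-cp)^n$. It follows that $\sum_{s\le t<\tau}\bar h_t\le CL/p$, except with probability $e^{-4L}$. Take a union over $s$. If (5.1) and (5.4) always hold, a modest interval starting at $s$ ends before $\tau$, and the lemma is proved. ∎

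**Lemma 5.4.** *Suppose that for some $G\ge0$ every modest interval $I$ satisfies*

$$\sum_{t\in I}\epsilon_t(\mu_t-\bar\theta_t)\le4L^3\sum_{t\in I}\epsilon_t^2+G.\tag{5.8}$$

*Then for every $t$ in the stage,*

$$\sum_{t_0<s\le t}(\mu_s-v)\le C(T\xi+TG/\Lambda+L^5\Lambda).\tag{5.9}$$

*Proof.* By (3.3),

$$\bar\theta_{t+1}-\bar\theta_t=\Lambda^{-1}\big[\epsilon_t(\mu_t-\bar\theta_t)-L^4\epsilon_t^2\big].\tag{5.10}$$

We claim that

$$\bar\theta_{t+1}\le v'+G/\Lambda+L^3\Lambda/(t+1).\tag{5.11}$$

We may assume $\bar\theta_{t+1}\ge v'$. Let $s$ be least such that $\bar\theta_s,\dots,\bar\theta_{t+1}$ are all at least $v'$. If $s=t_0+1$, then $\bar\theta_s-v'=-v'\le M^{1/2}$. Otherwise $\bar\theta_{s-1}<v'$, and so $\bar\theta_s-v'\le2M^{1/2}/(s-1)$. In either case $\bar\theta_s\le v'+L^3\Lambda/s$.

Summing (5.10) over the modest (possibly empty) interval $[s,t]$ gives

$$\bar\theta_{t+1}-\bar\theta_s\le\frac G\Lambda-L^3\Lambda\sum_{u=s}^t\frac1{u^2}\le\frac G\Lambda-L^3\Lambda\Big(\frac1s-\frac1{t+1}\Big).$$

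This proves (5.11). Now (5.9) follows from the identity

$$\sum_{t_0<s\le t}\mu_s=t\bar\theta_{t+1}+L^4\sum_{t_0<s\le t}\epsilon_s,$$

since $t\le2T$, and both $\sum\epsilon_s$ and $t_0|v|$ are at most $CL\Lambda$. ∎

*Proof of Theorem 1.* Assume the conclusion of Lemma 5.3, and let $I$ be modest. Call a dyadic interval $J\subset I$ *high* if $\bar D(J)\ge4L$. At the end of a high interval $\bar h_t=1/L$, and at most $L+1$ dyadic intervals end at any one time. So there are at most $CL^3/p$ high intervals. None of them is a single subgame, because $\mu_t-\bar\theta_t\le2M^{1/2}$ on $I$.

Write $I$ as a disjoint union of at most $2L$ dyadic intervals, and halve high intervals until none is left. This partitions $I$ into at most $CL^3/p$ intervals $J$, each with

$$\sum_{t\in J}\epsilon_t(\mu_t-\bar\theta_t)<4L^3w(J).$$

By (4.2), condition (5.8) therefore holds with $G=CL^{k+6}\xi^{-\rho}$. Since $\xi^{-\rho}/\Lambda=\xi$, Lemma 5.4 shows that with high probability all initial sums of $\mu_t-v$ in the stage are at most $CL^{k+6}T^{\psi(\alpha)}$.

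By the Borel–Cantelli lemma this holds in all but finitely many stages. The difference between $S_N$ and the sum of its conditional means is a martingale whose increments have variance at most $M$. It is $o(N^{1/2}\log N)$ almost surely, by the martingale convergence theorem and Kronecker's lemma. Summing over the stages gives (1.4).

For the expectation, the exceptional event of a stage contributes at most $CT^{-2}\cdot2M^{1/2}T$, and the early stages contribute at most $C$. ∎

## 6. The proof of Theorem 2

In this section all members receive the same loss $X_t=\pm1$. By Kuhn's theorem [17], the rule of member $i$ may be represented by a mixed strategy $x_{i,t}$ that is a function of his own earlier pure strategies and the earlier losses. The opponent can compute it.

For a profile $z$ of mixed strategies, consider the polytope

$$\{\ell\in\mathcal V_\Gamma:\ |\ell|\le\tfrac12\text{ on }A,\ \ \ell(z)\le0\}.\tag{6.1}$$

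In the game $G_z$ the opponent chooses a vertex $\ell$ of (6.1), and the loss has mean $\ell(a)$. By mixing he can produce any function in (6.1). The value is $0$, since the team can play $z$ and the opponent can play $\ell=0$.

Let $z$ be random, and let $0<\Delta_t\le\frac14$ be constants. Suppose that, for each $z$ and each history, we have chosen $g_t\in\mathcal V_\Gamma$ with

$$|g_t|\le\tfrac14,\qquad g_t(x_t)=0,\qquad g_t(z)\le0.\tag{6.2}$$

Call subgame $t$ a *hit* if $g_t(z)>-\Delta_t$. The opponent plays $g_t$ at a hit and $g_t+\Delta_t$ otherwise; both choices lie in (6.1). Let $P_z$ be the resulting law of the members' pure strategies and losses.

Let $\tilde P_z$ be the law that would result if he could always play $g_t+\Delta_t$. Let $\pi_t$ be the $\tilde P_z$-probability that subgame $t$ is a hit, averaged over $z$.

**Lemma 6.1.** *On the first $N\le\infty$ subgames, the total variation distance between $P_z$ and $\tilde P_z$, averaged over $z$, is at most $(\sum_{t\le N}\Delta_t^2\pi_t)^{1/2}$. If $N<\infty$, and $\Delta_t=\Delta$ and $\pi_t\le\pi$ for $t\le N$, then for some $z$*

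$$ES_N\ge N\Delta\big(1-\pi-(N\Delta^2\pi)^{1/2}\big).\tag{6.3}$$

*Proof.* The conditional laws differ only at hits. For laws on $\{-1,1\}$ with means $\mu+\Delta$ and $\mu$, where $|\mu|\le\frac14$, the relative entropy is at most $\Delta^2/(1-\mu^2)\le2\Delta^2$. By the chain rule, the average relative entropy of $\tilde P_z$ with respect to $P_z$ is at most $2\sum\Delta_t^2\pi_t$. The inequalities of Pinsker and Jensen give the first assertion.

The second follows because, under $P_z$, $ES_N$ equals $N\Delta$ times the expected fraction of subgames that are not hits. ∎

We now specify $z$ and $g_t$. Single out one pure strategy in each $A_i$. Let the other $d_i$ coordinates of $z_i$ be uniform on $[0,1/m_i]$, all choices being independent. Among those coordinates, let $a_i^*$ be the first that maximizes $|z_i(a)-x_{i,t}(a)|$, and let $\sigma_i$ be the maximum. Put

$$\phi_i(a_i)=\pm\big(1_{\{a_i=a_i^*\}}-x_{i,t}(a_i^*)\big),$$

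with the sign chosen so that $\phi_i$ has mean $\sigma_i$ under $z_i$. It has mean $0$ under $x_{i,t}$. Fix $0<\kappa\le\frac14$, let $ij$ be the first edge that maximizes $\sigma_i\sigma_j$, and put

$$g_t(a)=-\kappa\,\phi_i(a_i)\phi_j(a_j).\tag{6.4}$$

Then (6.2) holds. A hit occurs exactly when $\sigma_i\sigma_j<\Delta_t/\kappa$ for every edge.

**Lemma 6.2.** *Let $a_1,\dots,a_k$ be independent with finitely many values, and let $i\ne j$. Let $\phi_i(a_i)$ and $\phi_j(a_j)$ have mean $0$ and absolute value at most $1$. If $|\chi|\le2\kappa$, then for all nonnegative functions $f_l(a_l)$,*

$$E\Big[(1+\chi\phi_i\phi_j)\prod_lf_l^{1-2\kappa}\Big]\le\prod_l(Ef_l)^{1-2\kappa}.$$

*Proof.* Put $F_l=f_l^{1-2\kappa}$. We may assume $EF_l=1$ for all $l$. Let $\omega_l=E|F_l-1|$. Since $|EF_i\phi_i|=|E(F_i-1)\phi_i|\le\omega_i$, and likewise for $j$, the left side is at most

$$1+2\kappa\omega_i\omega_j\le\exp\big(\kappa(\omega_i^2+\omega_j^2)\big).$$

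Jensen's inequality under the density $F_l$, followed by Pinsker's inequality, gives

$$(Ef_l)^{1-2\kappa}=\big(E[F_l\cdot F_l^{2\kappa/(1-2\kappa)}]\big)^{1-2\kappa}\ge\exp(2\kappa E[F_l\log F_l])\ge\exp(\kappa\omega_l^2).$$

Multiplying over $l$ proves the lemma. ∎

**Lemma 6.3.** *If $\zeta=\Delta_t/\kappa\le\frac12$, then*

$$\pi_t\le C\zeta^{\rho(1-2\kappa)}\big(\log(1/\zeta)\big)^k,$$

*where $C$ depends only on $m_1,\dots,m_k$.*

*Proof.* Under $\tilde P_z$, the conditional probability of the profile $a$ and the loss $X$ in subgame $s$ is

$$\frac{1+\Delta_sX}2\cdot\Big[(1+\chi\phi_i\phi_j)\prod_lx_{l,s}(a_l)\Big],\qquad \chi=\frac{-\kappa X}{1+\Delta_sX}.\tag{6.5}$$

Here $|\chi|\le2\kappa$, and for each $X$ the bracket is a probability distribution in $a$. Hence the losses are independent with means $\Delta_s$, whatever $z$ is. Given all the losses before $t$, the pure strategies evolve with the brackets as transition probabilities.

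Fix these losses. Let $\Pi_l$ be the law of the first $t-1$ pure strategies of member $l$ when his rule is fed these losses. It does not depend on $z$.

Let $H_l$ be an event concerning those strategies. Let $f_{l,s}$ be its $\Pi_l$-probability given the first $s$ of them, defined by backward recursion from the $x_{l,s}$. By Lemma 6.2, $\prod_lf_{l,s}^{1-2\kappa}$ is a supermartingale for the transition probabilities in (6.5). Therefore

$$\tilde P_z(H_1\cap\dots\cap H_k\mid X_1,\dots,X_{t-1})\le\prod_l\Pi_l(H_l)^{1-2\kappa}.\tag{6.6}$$

Take $H_l=\{\sigma_l\le\bar\sigma_l\text{ in subgame }t\}$, for constants $\bar\sigma_l$. This event involves $z$ only through $z_l$, and the average of $\Pi_l(H_l)$ over $z_l$ is at most $(2m_l\bar\sigma_l)^{d_l}$. By the independence of the $z_l$ and Jensen's inequality, the average of (6.6) over $z$ is at most

$$C\Big(\prod_l\bar\sigma_l^{\,d_l}\Big)^{1-2\kappa}.\tag{6.7}$$

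At a hit, round each $\max[\sigma_l,\zeta]$ up to a power $\bar\sigma_l$ of $\frac12$. At most $C(\log(1/\zeta))^k$ vectors $\bar\sigma$ can arise, and each satisfies $\bar\sigma_i\bar\sigma_j\le4\zeta$ on every edge. The numbers $\log(\bar\sigma_l/2)/\log\zeta$ are then feasible in (1.2), so $\prod_l(\bar\sigma_l/2)^{d_l}\le\zeta^\rho$. Summing (6.7) over these vectors proves the lemma. ∎

*Proof of Theorem 2.* For (a), take

$$\kappa=1/\log N,\qquad \Delta=N^{-1/(\rho+2)}(\log N)^{-k}.$$

For large $N$ we have $N^{-1}\le\zeta\le N^{-1/(\rho+2)}$, and so $\zeta^{-2\kappa\rho}\le e^{2\rho}$. Lemma 6.3 then allows $\pi=CN^{-\rho/(\rho+2)}(\log N)^k$. Both $\pi$ and $N\Delta^2\pi=C(\log N)^{-k}$ tend to $0$, and (a) follows from (6.3).

For (b), choose $\gamma''$ with $\max[\gamma',\frac12]<\gamma''<\gamma$. Then choose $\kappa$ so small that

$$(1-\gamma'')\big(2+\rho(1-3\kappa)\big)>1 .$$

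Put $\Delta_t=\Delta_1t^{\gamma''-1}$, with $\Delta_1\le\kappa/2$. By Lemma 6.3, $\pi_t\le C_\kappa\Delta_t^{\rho(1-3\kappa)}$. So $\sum_t\Delta_t^2\pi_t<\eta^2$ if $\Delta_1$ is small enough. By Lemma 6.1 there is a $z$ for which $P_z$ and $\tilde P_z$ are within $\eta$ in total variation on the whole infinite play.

Under $\tilde P_z$ the losses are independent with means $\Delta_t$. Since $\gamma''>\frac12$, it follows that $S_N/N^{\gamma''}\to\Delta_1/\gamma''$ almost surely under $\tilde P_z$. This proves (b). ∎

## 7. The proof of Theorem 3

Let $A_i=\{0,1\}$ and identify profiles with points of $[0,1]^k$. Take $\Gamma$ to be complete.

*The lower bound.* Let $z$ be uniform on $\{z\in[0,1]^k:\sum z_i=k/2\}$. With $\phi_i=a_i-x_{i,t}$, put

$$g_t=\frac1{8k^2}\Big[\sum_{i\ne j}\phi_i\phi_j-\Big(\frac k2-\sum_ix_{i,t}\Big)\sum_i\phi_i\Big],$$

where the first sum is over ordered pairs. Then $g_t(z)=-|z-x_t|^2/(8k^2)$, and (6.2) holds.

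Lemma 6.1 applies equally to open rules. Neither $g_t$ nor $\tilde P_z$ now depends on $z$, so $\pi_t\le C\Delta^{(k-1)/2}$. Taking $\Delta=cN^{-2/(k+3)}$ in (6.3), with $c$ small, gives the lower bound.

For the upper bound we need a geometric lemma. We use Rado's theorem [21]: the convex hull of a finite set in $\mathbb R^k$ contains a *centerpoint*, a point such that every closed half-space containing it contains at least a fraction $1/(k+1)$ of the set. Let $\|f''\|$ denote the largest absolute value of a second partial derivative of $f$ on $[0,1]^k$.

**Lemma 7.1.** *Let $Z\subset[0,1)^k$ be finite and nonempty, and let $n$ be a positive integer. There is a point $x(Z)$ in the convex hull of $Z$ with the following property. For every $f$ that is affine in each coordinate, at least $cn^{1-k}|Z|$ points $z\in Z$ satisfy*

$$f(z)\ge f(x(Z))-k^2n^{-2}\|f''\| .$$

*Here $c>0$ depends only on $k$.*

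*Proof.* Divide $[0,1)^k$ into $n^k$ half-open cubes. Parallel to each axis they form $n^{k-1}$ columns. Put

$$\lambda=2^{k+2},\qquad H=\lambda^{2k+1},\qquad \nu=n^{1-k}|Z|/(8k^2).$$

If some cube contains more than $\nu/(H+1)$ points of $Z$, let $x(Z)$ be a centerpoint of those points. The assertion then follows from Taylor's formula. So assume that no cube does, and rescale so that the cubes have side $1$.

Put $Z^0=Z$. Let $Z^{j+1}$ consist of those $q\in Z^j$ such that, in each of the $2k$ coordinate directions, the column through $q$ contains at least $\nu$ points of $Z^j$ lying at least $H$ ahead of $q$.

For a given column and direction, at most $2\nu$ points fail this test. Indeed, counting forward from the hindmost failing point, at most $\nu$ points are less than $H$ ahead of it, and fewer than $\nu$ are farther ahead. Each step therefore removes at most $4kn^{k-1}\nu=|Z|/(2k)$ points. So $Z^k$ is nonempty, and we take $x(Z)\in Z^k$.

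We show that at least $\nu$ points of $Z$ have $f(z)\ge f(x(Z))$. We may assume that $f$ is not constant. Write $\partial_U$ for the mixed derivative in the coordinates of $U$, and put

$$F(q)=\max_{U\ne\emptyset}\lambda^{|U|^2}|\partial_Uf(q)|>0 .$$

Suppose the maximum at $q$ is attained at $U^*$. Let $s=|U^*|$ and $i\in U^*$. A *step* goes from $q\in Z^{j+1}$ to one of the points of $Z^j$ guaranteed in its column parallel to axis $i$. It has the form $q'=q+\omega+\tau e_i$, with $\omega_i=0$, $|\omega|_\infty\le1$ and $|\tau|\ge H$. For every $U$, including the empty set, Taylor's formula gives

$$|\partial_Uf(q+\omega)-\partial_Uf(q)|\le2^k\lambda^{-(|U|+1)^2}F(q)\le\tfrac14\lambda^{-|U|^2}F(q).\tag{7.1}$$

Also

$$\partial_Uf(q')=\partial_Uf(q+\omega)+\tau\,\partial_i\partial_Uf(q+\omega),\tag{7.2}$$

and the last term vanishes if $i\in U$.

Suppose $s\ge2$. By (7.1) and (7.2), the quantity $\lambda^{|U|^2}|\partial_Uf(q')|$ is at least $\frac12|\tau|\lambda^{1-2s}F(q)$ for $U=U^*\setminus\{i\}$. For $|U|\ge s$ it is at most $\frac52|\tau|\lambda^{-1-2s}F(q)$, which is smaller. So the maximizing sets at $q'$ have fewer than $s$ elements. Moreover

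$$F(q')\ge2F(q),\qquad |f(q')-f(q)|\le2|\tau|F(q)/\lambda\le4\lambda^{2k-2}F(q').$$

Starting from $x(Z)$, after at most $k-1$ steps we therefore reach a point $q\in Z^1$ at which $s=1$ and

$$f(q)\ge f(x(Z))-8\lambda^{2k-2}F(q).$$

Take one more step, with $\tau$ of the same sign as $\partial_if(q)$. There are at least $\nu$ choices of $q'$. By (7.1) and (7.2), each has

$$f(q')\ge f(q)+(\tfrac34\lambda^{2k}-\tfrac14)F(q)\ge f(x(Z)).\qquad ∎$$

*The upper bound.* Use the stages of Section 3 with $\alpha=(k+1)/(k+3)$. Put $\xi=\Lambda/T=\Lambda^{-2/(k+1)}$, define $v'$ from this $\xi$ as in (4.1), and let $n=\lceil\xi^{-1/2}\rceil$. In the finitely many stages with $\xi>\frac14$ the members play arbitrarily. In the others they all compute $\theta_t$ and $D(J)$ from the losses of member 1.

The *candidates* are the points of $[\xi,1-\xi]^k$ whose coordinates are multiples of $\xi$. Sort them into at most $CL^k$ classes by the integer parts of the numbers $\log_2z_i$ and $\log_2(1-z_i)$. If $z$ and $x$ lie in the convex hull of one class, the probabilities they give to any $a\in A$ satisfy $z(a)\le2^kx(a)$.

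The team takes up the classes in cyclic order. It keeps a set $Z$, which initially is the whole current class, and plays $x(Z)$. For $z$ in the current class, define $D^z(J)$ by (3.4) with $Y_t$ replaced by $[X_tz(a_t)/x_t(a_t)]_{1/\epsilon_t}$ and with $\theta_t$ unchanged.

A *spell* of playing $x(Z)$ ends as soon as some interval $J$ within it has $D(J)\ge6$. The team then takes the shortest such $J$ and deletes from $Z$ every $z$ with $D^z(J)\ge3$. If $Z$ becomes empty, it takes up the next class.

Let $f_J(z)$ be $\bar D(J)$ with $\mu_t$ replaced by $\ell_t(z)$ and with $\bar\theta_t$ unchanged. The variable $X_tz(a_t)/x_t(a_t)$ has conditional mean $\ell_t(z)$ and second moment at most $4^kM$. In subgames where the class of $z$ is not current, replace this variable by $\ell_t(z)$.

There are at most $T^k$ candidates. So the proof of Lemma 5.1, with $(k+4)L$ in place of $4L$ in (5.3), applies to all of them at once. With high probability, (5.1) holds and $|D^z(J)-f_J(z)|\le1$ whenever the class of $z$ is current throughout $J$. Assume that this is so.

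If $J$ ends a spell, then $f_J(x(Z))\ge5$. Since $\epsilon_t\ge\xi/2$, we have $k^2n^{-2}\|f_J''\|\le C/L^2\le1$. By Lemma 7.1, a fraction at least $cn^{1-k}$ of $Z$ has $f_J(z)\ge4$ and is deleted. Each class therefore lasts at most $CL\xi^{-(k-1)/2}$ spells.

Some candidate $z^*$ is within $2\xi$ of $x^*$ in each coordinate, and so $\ell_t(z^*)\le v'$ always. Hence $f_J(z^*)\le0$ for modest $J$. If the class of $z^*$ is taken up during a modest interval $I$, it is therefore not left before $I$ ends. Thus $I$ meets at most $CL^{k+1}\xi^{-(k-1)/2}$ spells.

Let $J$ be the part of one spell that lies in $I$. Without its last subgame it has $\bar D<7$, and in that subgame $\epsilon_t(\mu_t-\bar\theta_t)\le1$. So

$$\sum_{t\in J}\epsilon_t(\mu_t-\bar\theta_t)\le8L^2w(J).$$

Condition (5.8) therefore holds with $G=CL^{k+3}\xi^{-(k-1)/2}=CL^{k+3}\Lambda\xi$. Lemma 5.4 bounds the excess in the stage by $CL^{k+6}T^\alpha$, and the proof ends as in Section 5. ∎

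## 8. Remarks

1. The users of $P(\alpha)$ share only the count of subgames and the number $\alpha$. Any $\alpha$ secures the value, but the choice $\alpha=\gamma$ depends on $\rho$. We do not know whether a single rule attains $\gamma$ for all teams and graphs at once. We have not determined the correct powers of $\log N$, or the exponent for open rules when some $m_i>2$. Our constants grow at least exponentially with $k$.

2. Theorem 1 applies to any set of players with a common mean loss in a game with many players, the others being regarded together as the opponent. If the opponent repeats one mixed strategy, we may take it to be the only element of $B$. The average loss then converges to that of the team's best joint reply. This is the counterpart of Remark 3 of [3].

3. A shared secret with countably many possible values does not improve the almost sure exponent. The opponent can proceed as though it had a particular value of positive probability, and the event in Theorem 2(b) then still has positive probability.

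4. The one-player problem was also solved, without Baños's rate, by Megiddo [20]. The rate $N^{1/2}$ for bounded losses is due to Auer, Cesa-Bianchi, Freund and Schapire [2]. Their rule, like ours and unlike that of [3], uses the player's realized pure strategies. The same order has recently been obtained for one learner in Markov games [18].

   Teams that randomize independently in a known game are studied in [22] and [5]. Bubeck, Li, Peres and Sellke [7] and Gan [10] treat cooperating learners in a collision game whose losses are fixed in advance. It is shown in [7] that two such learners without shared randomness cannot match the best pair of choices in hindsight against an adaptive opponent. We know of no earlier determination of the rate at which (1.1) can be secured.

5. Several ingredients are borrowed. Trial and error over a grid of mixed strategies comes from [3], random redrawing from [9], and aspirations formed from past averages from [15]. The adjustment (3.2) is Cross's rule [8], combined with the mixing of [14] and with truncation as in [6]. Exponential probabilities are used in [19], as in (3.5), to make a decision insensitive to bounded errors in a score. Exponents of a form like $\psi(\alpha)$ occur in [11].

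   Hiding the optimum in a small region is the standard device for lower bounds with a continuum of arms [16]. Inequality (6.6) is a hypercontractive inequality in the sense of [1]. That such inequalities survive adaptive use by two parties was shown by Beigi and Gohari [4]. The elimination in Section 7 is related to the use of Helly-type numbers in [13].
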